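# On discounted stochastic games with one privately known bit: all equilibrium value sets, and games with no computable equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which sets occur as the set of equilibrium values of a finite $n$-person discounted stochastic game, $n\ge2$, with private information on payoffs. The payoff scenario is fixed at the outset, states and actions are public, payoffs are unobserved, and strategies may depend on the history. With real data, the value sets are exactly the nonempty compact sets. With rational data, they are exactly the fixed-point sets of computable self-maps of cubes. Both statements hold for Bayesian and for robust players, at every rational discount factor, and two scenarios known to one player suffice. In particular, some two-person game with rational data has no equilibrium with a computable value vector. We also give a zero-sum inspection game in which the inspector has no computable optimal robust strategy.

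**Keywords:** Stochastic games; Incomplete information; Robust game theory; Equilibrium values; Computability

## 1. Introduction

A finite discounted stochastic game is described by finitely many numbers, although it is played forever. When payoffs are known, an equilibrium also has a finite description: it can be taken stationary, and it solves a finite polynomial program. Kardeş [11] proposes such a program for players who know only that payoffs lie in polytopes and who guard against the worst case state by state. In security problems, however, a payoff that the defender cannot quantify is often fixed, and known to the attacker. Actions then carry information, and stationary strategies no longer suffice.

In this paper, we ask what becomes of equilibrium calculation in that case. We consider finitely many payoff scenarios, one of which is fixed before play. Players have private information about it. They observe states and actions but not payoffs, and they either hold a prior or use the worst-case criterion. Our main result characterizes the possible sets of equilibrium value vectors for any number $n\ge2$ of players and any rational discount factor. For games with rational data, these are exactly the fixed-point sets of computable self-maps of cubes. For games with real data, they are exactly the nonempty compact sets. Every such set already arises with deterministic transitions and two scenarios, known to one player.

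It follows that there is a two-person game, given by finite tables of rational numbers, in which no equilibrium value vector is computable. Hence no finite polynomial program with rational coefficients characterizes its equilibrium values. Its $\epsilon$-equilibria can still be calculated by truncating the horizon, but no algorithm can make their values converge at a computable rate as $\epsilon\to0$. One privately known bit is the least that can cause this, since a rational game with a single scenario has an equilibrium with algebraic values.

The proof first builds zero-sum games that treat the uninformed player's belief as the infinite tape of a Turing machine. Two difficulties remain. A belief about one bit is a single number, so it cannot encode a point of $\mathbb R^n$ continuously. We use $2n+1$ discontinuous encodings and let them vote. We must also control all equilibria, including those sustained by threats. We do so by making the game zero-sum after its first period.

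The next subsections review earlier work and the notions of computability that we need. Section 2 sets up the model, Section 3 contains the characterization, and Section 4 treats a zero-sum security problem.

### 1.1. Related literature

[22] introduces stochastic games, [9] proves that discounted games have stationary equilibria, and [8] characterizes these by a nonlinear program. [1] introduces robust one-shot games, with and without private information. [12,11] carry the robust approach to stochastic games without private information. Our results do not conflict with theirs, since our scenario is fixed, common to all states, and privately known. This information structure comes from [3]; see also [23]. [10] approximates the uninformed player's guarantees in discounted zero-sum repeated games.

For one-shot games, [6,15,25] show that equilibrium sets, or their projections, realize very general algebraic and semialgebraic sets. With two players, the equilibrium value sets are exactly the nonempty finite unions of compact rectangles [14]. [2] realizes all real algebraic numbers as undiscounted values of absorbing games. Our theorem is a result of this kind in which the answer is no longer algebraic.

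Decision problems are known to be undecidable for partially observed Markov decision processes [16] and for equilibria of multiplayer stochastic games with prescribed payoffs [24]. Such results do not exclude that every instance has some computable solution. [19] gives computable strategies in a discounted repeated game that have no computable best response, but that game has a stationary equilibrium. [20,4] construct computable maps of the square without computable fixed points, and [21] transfers this to exchange economies. In those examples the data are computable functions rather than finite tables. We know of no earlier finite discounted game with rational data and no computable equilibrium value.

We borrow three ideas. The fixed-point sets of computable maps are characterized in [17,5], and Lemma 5 adapts their index argument to infinite dimension. Representing a tape by the digits of a number is classical; see [18]. The $2n+1$ staggered encodings are modeled on the superposition theorem of [13].

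### 1.2. Computable maps and sets

A point of $\mathbb R^n$ is *computable* if an algorithm approximates it to any requested accuracy. A map is *computable* if an algorithm approximates its value to any requested accuracy when given access to approximations of its argument. A compact set is *effectively compact* if an algorithm lists all finite unions of open rational boxes that cover it. The same definitions apply in the Hilbert cube $[0,1]^{\mathbb N}$.

We use the following standard facts, which hold uniformly in the data [26]. Zero sets of computable maps within an effectively compact set are effectively compact, and so are images of such a set under computable maps. If an effectively compact set is empty, this is detected in finite time. A one-point set is effectively compact if and only if its point is computable. We also use the following result.

**Miller's theorem** [17,5]. *A set $F\subseteq[0,1]^n$ is the fixed-point set of a computable map of $[0,1]^n$ into itself if and only if $F$ is nonempty and effectively compact, and one of its connected components is effectively compact.*

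## 2. Notation summary and problem setup

A *game* has players $1,\dots,n$, finite sets of states and actions, an initial state, transition probabilities, and a discount factor $\beta\in(0,1)$. Action sets may depend on the state. There is a finite set $\Theta$ of scenarios with a prior $\pi$ of full support, and each player has a partition of $\Theta$. A scenario $\theta$ is fixed before play, and each player learns the cell that contains it.

In state $s$, under the action tuple $a$, player $i$ incurs the cost $C^i_{sa}(\theta)$. Transitions do not depend on $\theta$. A strategy assigns a mixed action to each cell and each history of states and actions. Given a strategy profile $\sigma$, let
$$\omega^i_\theta(\sigma)=\mathbb E_{\theta,\sigma}\sum_{t\ge0}\beta^tC^i_{s_ta_t}(\theta).$$
A game is *rational* if all its data are rational. We fix a rational $\beta$ throughout.

**Definition.** A profile is a *Bayesian equilibrium* if each player $i$ minimizes $\sum_\theta\pi_\theta\omega^i_\theta$, given the others' strategies. This sum is his value. A profile is a *robust equilibrium* if, for each of his cells, each player $i$ minimizes the maximum of $\omega^i_\theta$ over that cell. His value is then $\max_{\theta\in\Theta}\omega^i_\theta$. The *Bayesian value set* and the *robust value set* consist of the value vectors of all equilibria of the respective kind.

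An *inspection game* is a rational two-person zero-sum game with deterministic transitions and $\Theta=\{-1,1\}$. Player 1, the *violator*, knows $\theta$. Player 2, the *inspector*, does not, and he pays the violator. We let the prior vary and identify it with its mean $p\in[-1,1]$.

By the minimax theorem (see [23, Chapter 2]), both players have optimal strategies, the value $v(p)$ is concave and Lipschitz, and the following holds for every affine function $z$.

**(Z)** The inspector has a strategy that holds the expected payment to at most $z(\theta)$, in both scenarios and against every strategy of the violator, if and only if $z\ge v$ on $[-1,1]$.

We identify the affine function $z_0+z_1x$ with the vector $(z_0,z_1)$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm on $\mathbb R^2$ and its operator norm.

## 3. Characterization of equilibrium values

### 3.1. Zero-sum building blocks

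A *system* consists of finitely many labels $\ell$, each with a finite nonempty set $R_\ell$ of rules. A rule $r$ has a rational affine function $a_r$ and a finite list of triples $(\ell_m,c_m,\varphi_m)$. Here $\ell_m$ is a label, $c_m>0$ is rational, and $\varphi_m$ is a rational affine map of $\mathbb R$. Let $L_m$ be the matrix with $L_m(1,x)=c_m(1,\varphi_m(x))$. We require of every rule that
$$\sum_m\|L_m\|\le\kappa:=\beta^2/12.$$
Consider the equations
$$V_\ell(x)=\min_{r\in R_\ell}\Big\{a_r(x)+\sum_mc_mV_{\ell_m}(\varphi_m(x))\Big\},\qquad x\in\mathbb R.\tag{1}$$
The right-hand side is a $\kappa$-contraction for the norm $\sup_{\ell,x}|V_\ell(x)|/(1+|x|)$. Thus (1) has a unique solution of finite norm.

**Lemma 1.** *For every system and label $\ell$, there is an inspection game with $v\le V_\ell$ on $[-1,1]$ and $v=V_\ell$ on $[-\frac12,\frac12]$.*

**Proof.** A *chart* is a pair $\xi=(\xi_{-1},\xi_1)$ of vectors in $\mathbb Q^2$. The initial chart is $\xi_\theta=(1,\theta)$. For each sign $\varepsilon=\pm1$ we also use the chart
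$$\xi_{-1}=\tfrac13(2,-\varepsilon),\qquad\xi_1=\tfrac13(-1,2\varepsilon).$$
If $\nu=\rho(1,y)$ with $\rho>0$ and $\varepsilon y\ge0$, the weights $\mu_{-1}=\rho(2+|y|)$ and $\mu_1=\rho(1+2|y|)$ satisfy
$$\sum_\theta\mu_\theta\xi_\theta=\nu,\qquad\|\nu\|\le\mu_\theta\le2\|\nu\|.\tag{2}$$

Fix a rational $U>\max_r\|a_r\|_\infty/(1-\kappa)$. The game starts at label $\ell$ with the initial chart and proceeds in rounds of two periods. In state $(\ell,\xi)$, the inspector chooses $r\in R_\ell$ at no cost, and the state becomes $(r,\xi)$. There he chooses $u_m\in\{-U,U\}^2$ for each triple $m$ of $r$. Simultaneously, the violator either stops, or chooses a triple $k$ and one of the two signed charts $\xi'$. The payment is
$$\beta^{-1}\Big[a_r\cdot\xi_\theta+\sum_mu_m\cdot L_m\xi_\theta-\beta^2u_k\cdot\xi'_\theta\Big],\tag{3}$$
and the next state is $(\ell_k,\xi')$. If the violator stops, the last term is omitted and play moves to an absorbing state with no payments.

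*Upper bound.* Fix $x\in[-1,1]$. Unfold (1) from $(\ell,x)$ into a tree, selecting a minimizing rule at every node. By contraction, there are vectors $z$ at the nodes with $\|z\|_\infty\le U$ and
$$z=a_r+\sum_mL_m^Tz_m,$$
where the $z_m$ belong to the children. At a node $(\ell',y)$, the numbers $z\cdot(1,y)$ and $V_{\ell'}(y)$ obey the same contracting recursion, so they are equal.

The inspector follows the tree and mixes so that $u_m$ has mean $z_m$. Whatever the violator does, the expected bracket in (3), plus $\beta^2z_k\cdot\xi'_\theta$ if he continues, equals $z\cdot\xi_\theta$. By telescoping, the total expected payment in scenario $\theta$ is $z\cdot(1,\theta)$, with $z$ taken at the root. Hence $v(x)\le V_\ell(x)$.

*Lower bound.* Let $|x|\le\frac12$. At the start of a round, let $\mu_\theta$ be the prior probability of $\theta$ times the probability of the violator's own past choices in scenario $\theta$. He maintains the conditions
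$$\nu:=\sum_\theta\mu_\theta\xi_\theta=\rho(1,y)\ \text{ for some }\rho>0,\ y\in\mathbb R,\qquad\mu_\theta\ge\|\nu\|/6.$$
They hold initially, with $\nu=(1,x)$.

After rule $r$ is chosen, put $\nu_m=\beta^{-2}L_m\nu=\rho_m(1,\varphi_m(y))$, where $\rho_m=\beta^{-2}c_m\rho$. Represent $\nu_m$ as in (2) by a signed chart and weights $\mu^m_\theta$. Then
$$\sum_m\mu^m_\theta\le2\beta^{-2}\kappa\|\nu\|\le\mu_\theta.$$
In scenario $\theta$, the violator can therefore choose triple $m$ and its chart with probability $\mu^m_\theta/\mu_\theta$, and stop otherwise. This preserves the conditions.

When the bracket in (3) is summed with these weights, the terms in $u$ cancel and $\rho a_r(y)$ remains. If the current label is $\ell'$, then (1) gives
$$\rho a_r(y)+\beta^2\sum_m\rho_mV_{\ell_m}(\varphi_m(y))\ge\rho V_{\ell'}(y).\tag{4}$$
Now telescope. Since $\rho|V_{\ell'}(y)|$ is at most a constant times $\mu_{-1}+\mu_1$, the remainder after $t$ rounds is $O(\beta^{2t})$. The expected payment is thus at least $V_\ell(x)$ against every strategy of the inspector. □

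The next game converts a price into a belief that displays the binary digits of the price. For an integer $B\ge2$ and $y=\sum_{m\ge1}b_m2^{-m}\in[0,1)$, using the expansion that does not end in ones, let
$$\psi_B(y)=\sum_{m\ge1}b_mB^{-m}\in[0,1/(B-1)].$$
This function is nondecreasing, and it is continuous at every point that is not a dyadic rational. Also $\psi_2(y)=y$.

**Lemma 2.** *For each $B\ge2$, there is an inspection game $E_B$ whose value $v$ has the following property. For every $y\in(0,\frac12]$, the maximizers of $v(p)+yp$ over $[-1,1]$ include $\psi_B(y)$ and lie in $[\psi_B(y-),\psi_B(y+)]$.*

**Proof.** Let $W(y)=\int_0^y\psi_B$, which is convex, and let $V(p)=\min_{0\le y\le1}\{W(y)-yp\}$. For a binary word $b$ of length $k$, put $y_b=\sum_{m\le k}b_m2^{-m}$ and $p_b=\psi_B(y_b)$. For $y'\in[0,1]$,
$$W(y_b+2^{-k}y')=W(y_b)+2^{-k}\big(p_by'+B^{-k}W(y')\big).$$
Since $W(1)=1/(2B-2)$, each $W(y_b)$ is rational. Minimizing over each dyadic interval separately gives
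$$V(p)=\min_b\big\{W(y_b)-y_bp+(2B)^{-k}V(B^k(p-p_b))\big\}.$$
Each rule here has one matrix, of norm $2^{-k}$. For large $k$ this is a system, and we take its game from Lemma 1.

Then $v(p)+yp\le V(p)+yp\le W(y)$. The second inequality is an equality exactly when $p$ is a subgradient of $W$ at $y$, that is, when $p\in[\psi_B(y-),\psi_B(y+)]$. Both are equalities at $p=\psi_B(y)\in[0,\frac12]$. □

We now make games read those digits. A *program* has finitely many labels, each with a finite nonempty set of instructions. An instruction has finitely many tests $h(x)\ge0$ and finitely many successors $(\ell_m,\varphi_m(x))$, with $h$ and $\varphi_m$ rational affine. A set of pairs $(\ell,x)$ is *viable* if each member has an instruction whose tests hold and whose successors all belong to the set. A pair is *live* if it belongs to a viable set.

**Lemma 3.** (a) *For every program, there are inspection games, one for each label, whose values satisfy $v_\ell\ge V_*$ on $[-\frac12,\frac12]$ for a common function $V_*$. Equality holds at $x$ if and only if $(\ell,x)$ is live.*

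(b) *Consider finitely many deterministic Turing machines with alphabet $\{0,\dots,D\}$, $D\ge1$, and let $B=2D+1$. There is a program with a label $\ell$ for each machine such that $(\ell,\sum_{m\ge1}d_mB^{-m})$ is live if and only if that machine never halts on the infinite input $d_1d_2\cdots$. Here the input lies to the right of the head, and all other cells hold $0$.*

**Proof.** (a) Let $H$ and $M$ be the disjoint unions of the tests and of the successors of all instructions. Let $H_r$ and $M_r$ be those of instruction $r$. Add a label $*$ and consider
$$V_*(x)=\sum_{h\in H}\min\{0,h(x)\}+c\sum_{m\in M}V_*(\varphi_m(x)),$$
$$V_\ell(x)=\min_r\Big\{\sum_{h\notin H_r}\min\{0,h(x)\}+c\sum_{m\in M_r}V_{\ell_m}(\varphi_m(x))+c\sum_{m\notin M_r}V_*(\varphi_m(x))\Big\},$$
where $r$ ranges over the instructions of $\ell$. A sum of terms $\min\{0,h\}$ is a minimum of finitely many affine functions. For a small rational $c>0$, these equations therefore form a system, and Lemma 1 applies.

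The differences $\Delta_\ell=V_\ell-V_*$ satisfy
$$\Delta_\ell(x)=\min_r\Big\{\sum_{h\in H_r}\max\{0,-h(x)\}+c\sum_{m\in M_r}\Delta_{\ell_m}(\varphi_m(x))\Big\}.\tag{5}$$
This is again a contraction, so $\Delta$ is the limit of its iterates from $0$. All iterates are nonnegative and vanish on every viable set. Conversely, (5) shows that the zero set of $\Delta$ is viable.

(b) Represent a tape by $x=\sum_{m\in\mathbb Z}d_mB^{-m}$, where $d_m$ is the symbol $m$ cells to the right of the head. Only finitely many cells to the left are nonzero, and the fractional part of $x$ is at most $\frac12$.

For each symbol $d$, introduce a label $T_d$ with two instructions. The first tests $d\le x\le d+\frac12$ and has no successor. The second tests $x\ge B$ and has the successor $(T_d,x-B)$. For a tape $x$, the pair $(T_d,x)$ is live exactly when $d_0=d$.

Each machine state is also a label. A transition that reads $d$, writes $d'$ and enters state $\ell'$ gives an instruction with no tests and the two successors
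$$(T_d,x)\quad\text{and}\quad(\ell',B^{\pm1}(x+d'-d)).$$
The exponent is $+1$ for a move right and $-1$ for a move left. A halting state has one instruction, with the test $-1\ge0$. Only the true transition has a live first successor. Hence a configuration is live exactly when the run from it is infinite. □

### 3.2. The first period

A *reduced game* consists of a finite nonempty set $A$ of *channels*, a finite nonempty set $J$, and the following rational data:

- for each $a\in A$ and $j\in J$, an inspection game $G_{aj}$ with value $v_{aj}$, and a *price* $b_{aj}$;
- for each $j\in J$, an affine function $c_j$ on $\mathbb R^A$, and numbers $g^i_j$ for the players $i\ne2$.

A *solution* is a point $\mathbf p\in[-1,1]^A$ together with a distribution $\tau$ on $J$ such that:

**(R1)** $\tau$ is supported on the indices $j$ that minimize $C_j(\mathbf p):=c_j(\mathbf p)+\sum_av_{aj}(p_a)$;

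**(R2)** for each $a$, the number $p_a$ maximizes $\sum_j\tau_j[v_{aj}(p)+b_{aj}p]$ over $p\in[-1,1]$.

The value vector of a solution has second coordinate $\min_jC_j(\mathbf p)$, and $i$th coordinate $\sum_j\tau_jg^i_j$ for $i\neq2$.

**Lemma 4.** *For every reduced game, there is a rational $n$-person game with deterministic transitions and two equally likely scenarios, known only to player 1, with the following properties. The value vector of every Bayesian or robust equilibrium is the value vector of a solution. The value vector of every solution with $\mathbf p\in(-1,1)^A$ belongs to both value sets.*

**Proof.** Let $N=4|A|$. Players $3,\dots,n$ have a single action. In the first period, the violator chooses $a\in A\cup\{\text{out}\}$. The inspector chooses $j\in J$, $\lambda\in\{-M,M\}^A$ and $\zeta\in\{-Z,Z\}$. Let $\mathbf e_a$ be the unit vector of channel $a$, with $\mathbf e_{\rm out}=0$. The first-period costs are
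$$\begin{aligned}
&g^1_j-N(b_{aj}\theta+\lambda_a)&&\text{for player 1 (just }g^1_j\text{ after out)},\\
&c_j(N\theta\mathbf e_a)+\lambda\cdot(N\mathbf e_a-\mathbf 1)+\zeta\theta&&\text{for player 2},\\
&g^i_j&&\text{for each player }i\ge3.
\end{aligned}$$
After out there are no further costs. After $a\in A$, players 1 and 2 play $G_{aj}$ with its payments multiplied by $N/\beta$.

Choose the integer $M$ to exceed $|b_{aj}|$ plus the largest absolute discounted payment in $G_{aj}$, for all $a$ and $j$. Then choose the integer $Z$ to exceed the largest absolute total cost of the inspector, the term $\zeta\theta$ excluded.

*From equilibria to solutions.* In either kind of equilibrium, the violator responds optimally in each scenario, and the inspector responds optimally for some prior. In the Bayesian case this prior is uniform. In the robust case the minimax theorem supplies one that is supported on the inspector's worst scenarios. Under this prior, let $m_a$ be the probability of $a$, and let $p_a$ be the conditional mean of $\theta$ given $a$ (arbitrary if $m_a=0$).

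Consider a first-period outcome of positive probability that leads to $G_{aj}$. The continuation strategies form a saddle point of $G_{aj}$ at $p_a$. So the inspector's equilibrium cost is the average, over his first action, of
$$c_j\big((Nm_ap_a)_{a}\big)+\sum_aNm_av_{aj}(p_a)+\sum_a\lambda_a(Nm_a-1)+\zeta\,\mathbb E\theta.\tag{6}$$
By choosing any $(j,\lambda,\zeta)$ and then playing optimally, he can hold his cost to (6), however the violator reacts. Hence he uses only minimizers of (6).

Suppose, in the robust case, that $\mathbb E\theta>0$. Then $\zeta=-Z$ surely, so $\theta=-1$ is the only worst scenario, a contradiction. The case $\mathbb E\theta<0$ is symmetric. Thus the prior is uniform in both cases, and in the robust case the inspector has the same cost in both scenarios.

If $Nm_a>1$, then $\lambda_a=-M$ surely. Channel $a$ is then strictly worse than out in both scenarios, which contradicts $m_a>0$. So $m_a\le1/N$ for all $a$, and out has probability at least $\frac12$ in each scenario. If $Nm_a<1$, then $\lambda_a=M$ surely and $a$ is strictly better than out, again a contradiction. Therefore $m_a=1/N$ for all $a$. Expression (6) reduces to $C_j(\mathbf p)$, and the distribution $\tau$ of $j$ satisfies (R1).

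Let $z_a(\theta)$ be the largest expected payment, in the units of the games $G_{aj}$, that the violator can obtain after choosing $a$ in scenario $\theta$. Extend $z_a$ affinely. By (Z) and the saddle-point property, $z_a\ge\sum_j\tau_jv_{aj}$, with equality at $p_a$. The affine function
$$z_a(p)+\sum_j\tau_jb_{aj}p+\mathbb E\lambda_a$$
equals, at $p=\theta$, the advantage of $a$ over out divided by $N$. It is nonpositive at $\pm1$, because out is used in both scenarios. It vanishes at each scenario in which $a$ is used, and hence at $p_a$. This gives (R2).

Since out is optimal, the violator's cost is $\sum_j\tau_jg^1_j$ in both scenarios. The other values are also as claimed.

*From solutions to equilibria.* Let $(\mathbf p,\tau)$ be a solution with $\mathbf p$ interior. By (R2) and the sum rule for supergradients, there are affine functions $z_{aj}\ge v_{aj}$, with equality at $p_a$, such that $\sum_j\tau_j[z_{aj}(p)+b_{aj}p]$ is a constant $k_a$. Evaluating at $p_a$ shows that $|k_a|<M$.

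In scenario $\theta$, the violator chooses $a$ with probability $(1+\theta p_a)/N$. He then plays optimally in $G_{aj}$ at $p_a$, ignoring $\lambda$ and $\zeta$. The inspector draws $j$ from $\tau$, draws $\lambda$ independently with $\mathbb E\lambda_a=-k_a$, and guarantees $z_{aj}$ in $G_{aj}$ by (Z). He draws $\zeta$ independently, with the mean that equalizes his costs in the two scenarios.

No channel has a positive advantage over out. The violator's prescribed play earns $z_{aj}(p_a)$ on average, and both scenarios have positive posterior probability, so it earns exactly $z_{aj}(\theta)$ in each. His strategy is therefore optimal in both scenarios.

Every strategy of the inspector has average cost at least $\min_jC_j(\mathbf p)$, and hence worst-case cost at least as large. His prescribed strategy has exactly this cost in both scenarios. The profile is thus both a Bayesian and a robust equilibrium, with the required values. □

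### 3.3. A restriction on value sets

**Lemma 5.** *Both value sets of any game are nonempty and compact. If the game is rational, each is effectively compact and has an effectively compact connected component.*

**Proof.** Represent a strategy by its realization plan. For each cell, history and action, the plan records the product of the player's own probabilities along that history, including that action. The plans of a player are the nonnegative arrays whose entries at each history sum to the preceding entry, or to $1$ at the start. Profiles form a compact convex subset $\Sigma$ of $\mathcal H=[0,1]^{\mathbb N}$. Each $\omega^i_\theta$ is continuous, and affine in each player's plan.

There is a computable retraction of $\mathcal H$ onto $\Sigma$. Proceed through histories in order of length, cap each entry at the mass not yet assigned, and give the remainder to the last action.

Let $u^i$ be player $i$'s Bayesian cost or, in the robust case, the sum over his cells of his worst-case costs. It is convex in his own plan. Enumerate his plans $y^i_1,y^i_2,\dots$ that use rational probabilities for finitely many periods and the first action afterwards. These are dense. Define a version of Nash's map by
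$$\Phi^i(\sigma)=\sigma^i+\sum_{m\ge1}2^{-m}\min\Big\{1,\big[u^i(\sigma)-u^i(y^i_m,\sigma^{-i})\big]^+\Big\}(y^i_m-\sigma^i).$$
If some coefficient is positive, convexity gives $u^i(\Phi^i(\sigma),\sigma^{-i})<u^i(\sigma)$. Hence the fixed points are exactly the equilibria.

Compose $\Phi$ and the value map $\omega$ with the retraction, so that both are defined on $\mathcal H$. The value set is $F=\omega(\operatorname{Fix}\Phi)$. It is compact, and it is nonempty by Schauder's theorem.

Suppose now that the game is rational. Then $\Phi$ and $\omega$ are computable, so $F$ is effectively compact. The sets
$$\mathcal E_T=\{\sigma\in\mathcal H:\Phi(\sigma)_m=\sigma_m\text{ for }m\le T\}$$
are effectively compact, uniformly in $T$, and decrease to $\operatorname{Fix}\Phi$. Let $\iota_T:\mathbb R^T\to\mathcal H$ clip coordinates to $[0,1]$ and append zeros. Let $\Phi_T$ consist of the first $T$ coordinates of $\Phi\circ\iota_T$. The map $\iota_T$ sends the fixed points of $\Phi_T$ into $\mathcal E_T$.

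Let $O\subset\mathbb R^n$ be a finite union of open rational boxes whose boundary misses $F$. A search finds $T$ such that $\omega(\mathcal E_T)$ misses $\partial O$. Define $\operatorname{ind}(O)$ as the Brouwer degree at $0$ of $\mathrm{id}-\Phi_T$ on
$$\{x\in(-1,2)^T:\omega(\iota_Tx)\in O\}.$$
This does not change when $T$ increases. Indeed, multiplying the last coordinate of $\Phi_{T+1}$ by $t\in[0,1]$ gives a homotopy whose fixed points are sent into $\mathcal E_T$, and at $t=0$ the reduction property of the degree applies. If $O\supseteq F$, then $\omega(\mathcal E_T)\subseteq O$ for large $T$, so $\operatorname{ind}(O)=1$.

The index is computable. The fixed points of $\Phi_T$ with value in $\overline O$, and those with value outside $O$, form disjoint effectively compact sets. Search for a finite union of open rational boxes that contains the first set and whose closure misses the second. By excision, the degree may be taken on this union. It can then be calculated from a sufficiently close rational piecewise linear approximation of $\Phi_T$.

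Let $U_t$ be the intersection of the first $t$ listed covers of $F$. It has finitely many connected components, and the boundary of each misses $F$. Their indices sum to $1$. By additivity and excision, the index of a component of $U_t$ is the sum of the indices of the components of $U_{t+1}$ inside it. We can therefore compute components $O_t$ of $U_t$, each of nonzero index, with $O_{t+1}\subseteq O_t$.

The set $\bigcap_t\overline{O_t}$ is nonempty, connected and effectively compact, and it lies in $\bigcap_t\overline{U_t}=F$. A connected subset of $F$ that meets it lies in every $O_t$. It is therefore a component of $F$. □

### 3.4. Main result

**Theorem 1.** *Let $n\ge2$, let $\beta\in(0,1)$ be rational, and let $F\subseteq\mathbb R^n$. The following are equivalent.*

1. *$F$ is the Bayesian value set, or the robust value set, of a rational $n$-person game with discount factor $\beta$.*
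2. *$F$ is nonempty and effectively compact, and one of its connected components is effectively compact.*
3. *$F$ is the fixed-point set of a computable map of a cube $[-R,R]^n$ into itself, for some rational $R>0$.*
4. *$F$ is both the Bayesian and the robust value set of a rational $n$-person game with discount factor $\beta$, deterministic transitions, and two equally likely scenarios known only to player 1.*

**Proof.** Statement 1 implies 2 by Lemma 5, and 2 implies 3 by Miller's theorem. Clearly 4 implies 1. We show that 3 implies 4.

Costs can be rescaled, so we may take $R=\frac12$. Composing with the projection onto the cube gives a computable $f:\mathbb R^n\to(-1,1)^n$ whose fixed-point set is $F$.

*Voters.* Let $K=2n+1$. For each *voter* $q\in\{1,\dots,K\}$, define
$$Y_q(x)=\frac{x+K+2q}{8K}.$$
This maps $[-K,K]$ into $(0,\frac12]$. Since $K$ is odd, the difference $Y_q-Y_{q'}=(q-q')/(4K)$ is not dyadic for $q\ne q'$. Call $q$ *reliable* at $\mathbf x\in[-K,K]^n$ if none of the numbers $Y_q(x_i)$ is dyadic. Each coordinate makes at most one voter unreliable, so at least $n+1$ voters are reliable at every point.

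For each $q$ and each *vote* $e\in\{-1,1\}^n$, take a Turing machine that behaves as follows. It reads input digits $d_m=\sum_{i=1}^n2^{i-1}b_{im}$, with $b_{im}\in\{0,1\}$. It interprets them as the point $\mathbf x$ given by $Y_q(x_i)=\sum_mb_{im}2^{-m}$. It halts if and only if
$$e_i\big(f_i(\mathbf x)-x_i\big)<0\quad\text{for some }i.\tag{7}$$
Such a machine exists because $f$ is computable and the inequality is strict. For every $q$ and every input, some vote avoids (7).

Apply Lemma 3 to all these machines together, using a common alphabet with $D\ge2^n-1$. This gives a base $B=2D+1$ and inspection games $G_{q,e}$ with a common function $V_*$.

*The reduced game.* We name each channel by its coordinate in $\mathbf p$. The channels are $s_{qi}$ and $t_q$, for $q\le K$ and $i\le n$, together with $s_0$ and $w$. The set $J$ consists of an element $0$ and all tuples $j=(e^q,\eta_q)_{q\le K}$ of votes $e^q$ and signs $\eta_q$. For such a tuple, put $X_i=\sum_qe^q_i$. Its games and prices are as follows.

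| Channel | Game | Price |
|---|---|---|
| $s_{qi}$ | $E_B$ | $Y_q(X_i)$ |
| $s_0$ | $E_2$ | $Y_1(X_2)$ |
| $t_q$ | $G_{q,e^q}$ | $\Lambda\eta_q$ |
| $w$ | no payments | $1$ |

For $j=0$, all games have no payments. The price of $w$ is then $-1$, and all other prices are $0$.

Put $S_q=\sum_i2^{i-1}s_{qi}$ and
$$c_0=8Ks_0-K-2,\qquad c_j=c_0+\sum_q\eta_q(t_q-S_q)+\Lambda'w\quad(j\ne0).$$
For $i\ne2$, put $g^i_0=0$, and $g^i_j=2X_i$ if $j\ne0$. The integer $\Lambda$ exceeds the Lipschitz constants of the values of all $G_{q,e}$. The integer $\Lambda'$ exceeds $|C_j-C_0-\Lambda'w|$ on $[-1,1]^A$ for all $j\ne0$; this expression does not involve $\Lambda'$.

*Every solution has its value vector in $F$.* If $\tau_0<\frac12$, then (R2) gives $w=1$, and (R1) gives $\tau_0=1$. If $\tau_0>\frac12$, then $w=-1$ and $\tau_0=0$. Hence $\tau_0=\frac12$, and $\min_jC_j=C_0=c_0$.

Let $x_i$ be the mean of $X_i$ conditional on $j\ne0$. By (R2) and Lemma 2,
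$$s_0=Y_1(x_2),\qquad\psi_B(Y_q(x_i)-)\le s_{qi}\le\psi_B(Y_q(x_i)+).\tag{8}$$
Thus $c_0=x_2$, and the value vector of the solution is $\mathbf x$.

By (8), $0\le S_q\le\frac12$. If $t_q>S_q$, then (R1) gives $\eta_q=-1$ for all $j\ne0$ in the support of $\tau$. Then (R2) gives $t_q=-1$, a contradiction. Similarly, $t_q<S_q$ would give $t_q=1$. So $t_q=S_q$.

Let $q$ be reliable at $\mathbf x$. By (8), $s_{qi}=\psi_B(Y_q(x_i))$ for all $i$, so the base-$B$ digits of $t_q$ form the input that describes $\mathbf x$ to voter $q$'s machines. The vote $e^q$ enters $C_j$ only through the value of $G_{q,e^q}$ at $t_q$. By Lemma 3 and (R1), voter $q$ uses only votes that avoid (7).

Suppose that $f_i(\mathbf x)>x_i$. Then every reliable voter has $e^q_i=1$ surely. It follows that
$$x_i\ge(n+1)-n=1>f_i(\mathbf x),$$
a contradiction. The case $f_i(\mathbf x)<x_i$ is symmetric. Hence $\mathbf x\in F$.

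*Every point of $F$ arises.* Let $\mathbf x\in F$. Put
$$s_{qi}=\psi_B(Y_q(x_i)),\qquad s_0=Y_1(x_2),\qquad t_q=S_q.$$
The digits of every $t_q$ describe $\mathbf x$, and no vote satisfies (7). Hence $C_j$ is the same for all $j\ne0$. Choose $w\in(-1,1)$ to make it equal to $C_0$. Then (R1) holds for every $\tau$.

Take $\tau_0=\frac12$. Conditional on $j\ne0$, draw all votes and signs independently, with $\mathbb Ee^q=\mathbf x/K$. Choose $\mathbb E\eta_q$ so that $-\Lambda\mathbb E\eta_q$ is a supergradient at $t_q$ of the mean value function of $G_{q,e^q}$. Then (R2) holds for $t_q$ and for $w$. It holds for the other channels by Lemma 2. This solution has $\mathbf p\in(-1,1)^A$ and value vector $\mathbf x$.

Lemma 4 now gives the required game. □

From here on, $I_0$ and $I_1$ denote disjoint computably enumerable sets of positive integers that no computable set separates. The existence of such a pair is classical.

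**Corollary 1.** *For every rational $\beta\in(0,1)$, there is a rational two-person game with two scenarios in which no Bayesian or robust equilibrium has a computable value vector. In particular, no equilibrium consists of computable strategies.*

**Proof.** Let $Q$ be the set of numbers $\sum_{k\ge1}2b_k3^{-k}$ with $b_k\in\{0,1\}$, where $b_k=0$ for $k\in I_0$ and $b_k=1$ for $k\in I_1$. It is nonempty and effectively compact. It has no computable point, since the digits of such a point would separate $I_0$ from $I_1$. The set
$$(Q\times[0,1])\cup([0,1]\times Q)$$
is connected and effectively compact, and has no computable point. Apply Theorem 1. Finally, a computable profile has a computable value vector. □

A polynomial program with rational coefficients that has an optimal solution has an algebraic one. So no such program yields an equilibrium value vector of this game at each of its optimal solutions. Likewise, suppose that an algorithm outputs $\epsilon_k$-equilibria with $\epsilon_k\to0$. Their values cannot converge at a computable rate, because by compactness the limit would be a computable equilibrium value.

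Two scenarios are necessary. With one scenario, the stationary equilibria of [9] form a nonempty semialgebraic set defined over $\mathbb Q$, and such a set contains an algebraic point. The characterization also shows that Corollary 1 cannot be strengthened to concern the value of a designated player.

**Corollary 2.** *In every rational game, for either kind of equilibrium and for each player, there is an equilibrium in which that player's value is computable. If the value set is totally disconnected, it contains a computable vector.*

**Proof.** Project the component in statement 2 onto the player's coordinate. The image is either a nondegenerate interval, which contains a rational number, or an effectively compact one-point set. If the value set is totally disconnected, the component itself is one point. □

**Corollary 3.** *Let $n\ge2$ and let $\beta\in(0,1)$ be rational. The Bayesian value sets of games with real data are exactly the nonempty compact subsets of $\mathbb R^n$, and so are the robust value sets. Moreover, a single two-scenario game, whose first-period costs depend affinely on one real parameter, realizes every nonempty compact subset of $(-1,1)^n$ as the parameter varies.*

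**Proof.** By Lemma 5 and rescaling, it suffices to prove the last statement. Let $F\subset(-1,1)^n$ be compact and let $\mathbf x_0\in F$. On a closed cube that contains $F$ and lies in $(-1,1)^n$, put
$$f(\mathbf x)=\mathbf x+\min\{1,\operatorname{dist}(\mathbf x,F)\}(\mathbf x_0-\mathbf x).$$
Extend $f$ to $\mathbb R^n$ by first projecting onto this cube. Its fixed-point set is $F$.

Enumerate all triples $(O,i,\varepsilon)$ of an open rational box, a coordinate and a sign. Let $\alpha_m=1$ if the $m$th triple satisfies $\varepsilon(f_i(\mathbf x)-x_i)<0$ throughout $O$, and let $\alpha_m=0$ otherwise. By continuity, a machine with access to this sequence can halt exactly when (7) holds, and the machine does not depend on $F$.

In the proof of Theorem 1, take $D\ge2^{n+1}-1$ and add $2^n\alpha$ to each $S_q$, where $\alpha=\sum_m\alpha_mB^{-m}$. The machines then find $\alpha_m$ as an extra bit of their $m$th input digit. Choose $\Lambda'$ large enough for all $\alpha\in[0,1/(B-1)]$. The rest of the proof, including that of Lemma 4, is unchanged. Only $\alpha$ depends on $F$. □

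## 4. A security application

Consider an inspector who does not know which of two damage assessments is correct, while the violator does. A strategy of the inspector is *robustly optimal* if it minimizes the largest expected payment over both scenarios and all strategies of the violator. By (Z), this minimum is $\max_pv(p)$, which can be computed to any accuracy by truncating the horizon. The guarantee may nevertheless be unattainable by any strategy whose probabilities an algorithm can compute from the history.

**Proposition 1.** *For every rational $\beta\in(0,1)$, there is an inspection game in which no robustly optimal strategy of the inspector is computable.*

**Proof.** For $b=0,1$, take a machine that, on an input with a single $1$ in cell $k$, halts if and only if $k\in I_b$. Let $\ell_0$ and $\ell_1$ be the labels of these machines in the program of Lemma 3(b). Add two labels:

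- *loop* has one instruction, with successors $(\text{loop},x/B)$ and $(\text{choose},x)$;
- *choose* has two instructions, with successors $(\ell_0,x)$ and $(\ell_1,x)$ respectively.

Since $I_0$ and $I_1$ are disjoint, all pairs $(\text{choose},B^{-k})$ and $(\text{loop},B^{-k})$ with $k\ge1$ are live.

Take the game of Lemma 3(a) for the label loop, with value $v$, and let $x_0=1/B$. In the first period, let the inspector also choose $\zeta\in\{-Z,Z\}$ and pay $\zeta(\theta-x_0)$, where the integer $Z$ exceeds the Lipschitz constant of $v$. The value becomes $v(p)-Z|p-x_0|$, whose maximum is $v(x_0)$.

Suppose that a computable strategy guarantees $v(x_0)$. Play it, at the prior $x_0$, against the violator's strategy from Lemma 1, which ignores $\zeta$. Then (4) is an equality at every history of positive probability, so the inspector selects only minimizing rules. By (5), a minimizing rule at a live pair comes from an instruction whose successors are all live. The violator selects every successor with positive probability.

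Given $k$, we can construct a history of positive probability that reaches $(\text{choose},B^{-k})$. For the violator, take the successor loop $k-1$ times and then the successor choose. For the inspector, approximate his mixed action at each step until some action is seen to have positive probability. One more such search produces an index $b$ for which $(\ell_b,B^{-k})$ is live, that is, $k\notin I_b$. The set of those $k$ for which this procedure returns $b=1$ is computable, contains $I_0$, and misses $I_1$. This is a contradiction. □

In our games the transitions depend on the actions of both players, whereas in the traveling inspector model of [7,11] the inspector alone controls them. We do not know whether Theorem 1 remains true under that restriction.
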